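# The Limits of Orbit Distance Minimization with Invariant Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Orbit distance minimization (Nguyen et al., 2023) trains a network, jointly equivariant in its input and an invariant noise, with a continuous loss that vanishes exactly on a matrix group $G\subset\mathrm{GL}(n)$. For reductive $G$, we determine how small this loss can be over all invariant noises. We consider bounded $L$-Lipschitz networks on full-rank $n\times m$ inputs, $m\ge 2n$, and compactly supported data whose density is bounded below near the matrices with orthonormal rows. The optimal expected loss is $\Theta(L^{-\kappa})$, where $\kappa$ is the first even degree in which the compact dual symmetric space of $G$ has rational homotopy. If there is no such degree, zero loss is attained, and we list the groups for which this happens.

For the Lorentz group $\mathrm O(1,d)$, where $m\ge n$ suffices, the optimum for large $L$ is zero if $d$ is odd and $\Theta(L^{-d})$ if $d$ is even. For $\mathrm O(1,3)$ we reach zero using a closed hyperbolic 3-manifold, whereas no noise in a finite-dimensional representation can do so when $m\ge6$. Without the Lipschitz bound, zero loss is attainable by continuous maps for every Lorentz group, but for no conformal group $\mathrm O(2,d)$ with $d\ge3$.

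## 1. Introduction

Symmetrization makes an unconstrained function $\phi$ equivariant by evaluating it in frames chosen by a second network (Kaba et al., 2023; Kim et al., 2023). To handle groups such as $\mathrm O(1,3)$, Nguyen et al. (2023) let this network $q$ return any matrix, and penalize the distance from its orbit to $G$:

$$\Phi(\mathbf x)=\mathbb E_{\epsilon}[\mathbf h\cdot\phi(\mathbf h^{-1}\cdot\mathbf x)],\qquad \mathbf h=q(\mathbf x,\epsilon),\qquad \ell(\mathbf h)=\|f(\mathbf h)-f(\mathbf I)\|.\tag{1}$$

Here $q$ is equivariant in the pair $(\mathbf x,\epsilon)$, the noise $\epsilon$ has an invariant law, and $f$ is an orbit separating invariant. They show that the loss is zero precisely when $q$ takes values in $G$. They do not determine whether such a $q$ exists.

Known impossibility results leave this question open. Dym et al. (2024) rule out continuous canonicalization for several compact groups, but for a compact group, Haar noise and $q(\mathbf x,\epsilon)=\epsilon$ give zero loss. A non-compact group has no Haar probability measure (see Zhou et al., 2026, for recent alternatives to averaging). The Lorentz frames of Lin et al. (2024) and Spinner et al. (2025) use orthogonalization, which must treat degenerate configurations separately.

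We answer the question for reductive groups, with matching bounds. The lower bound averages a differential form over the noise, which reduces every choice of noise to one finite-dimensional inequality. The construction shows that this inequality captures the only obstruction: invariant noise can remove all topological obstructions of finite order.

The closest mathematical precedents concern measured foliations. Averaging forms against an invariant measure goes back to Ruelle and Sullivan (1975). Connes (1979) and Bermúdez (2005) relate the averaged Euler characteristic to zeros of leafwise vector fields, and this Euler class is the source of our bound for even $d$. Our construction is inspired by Deligne and Sullivan (1975) and Okun (2001), who remove torsion obstructions by passing to finite covers. To our knowledge, the optimal rate and the classification below are new.

## 2. Optimal Orbit Distance

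**Problem Definition.** Let $G$ be an open subgroup of a real algebraic subgroup of $\mathrm{GL}(n)$ that is closed under transposition. Every reductive real algebraic group has this form in a suitable basis (Mostow, 1955). Let $f:\mathbb R^{n\times n}\to\mathbb R^k$ be continuous and invariant under left multiplication by $G$, with $f(\mathbf h)=f(\mathbf I)$ if and only if $\mathbf h\in G$. This covers the groups tabulated by Nguyen et al. except $\mathrm{GL}(n)$, whose invariant is rational.

The input space $\mathcal X$ consists of the $n\times m$ matrices of rank $n$, with $G$ acting on the left. Put $\mathcal S=\{\mathbf x:\mathbf x\mathbf x^\top=\mathbf I\}$. The data distribution $\mu$ has compact support $\mathcal D\subset\mathcal X$, and it dominates a positive multiple of Lebesgue measure on some neighborhood of $\mathcal S$. All inputs may therefore be well conditioned. Matrix norms are Frobenius norms.

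A *noise* is a standard Borel probability space $\mathcal E$ with a Borel, measure-preserving action of $G$. It may be nonlinear or infinite-dimensional. A *symmetrizer* is a Borel map $q:\mathcal X\times\mathcal E\to\mathbb R^{n\times n}$, continuous in $\mathbf x$, such that

$$q(g\mathbf x,g\epsilon)=g\,q(\mathbf x,\epsilon)\qquad\text{for all }g\in G.\tag{2}$$

It is *exact* if all its values lie in $G$. It is *$(L,R)$-regular* if, for every $\epsilon$, the map $q(\cdot,\epsilon)$ is $L$-Lipschitz and bounded by $R$ on $\mathcal D$. We minimize

$$J(q)=\mathbb E_{\mathbf x\sim\mu}\,\mathbb E_\epsilon\,\ell(q(\mathbf x,\epsilon))$$

over both the noise and the symmetrizer.

**Matching Bounds.** Let $K=G\cap\mathrm O(n)$, and write $G_0,K_0$ for the identity components. Split the Lie algebra into skew-symmetric and symmetric parts, $\mathfrak g=\mathfrak k\oplus\mathfrak p$. Let $U\subset\mathrm U(n)$ be the compact connected group with Lie algebra $\mathfrak k\oplus i\mathfrak p$. Define

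$$\kappa(G)=1+\min\{j\ge1:\ \pi_j(K_0)\otimes\mathbb Q\to\pi_j(U)\otimes\mathbb Q\text{ is not injective}\},\tag{3}$$

with $\kappa=\infty$ if there is no such $j$. Equivalently, $\kappa$ is the least positive even degree in which the compact dual $U/K_0$ has rational homotopy (see A.4). For $\mathrm O(1,d)$, the compact dual is the sphere $S^d$.

We first bound the loss for every noise and architecture at once (proof in A.2):

**Theorem 1.** *Suppose $\kappa=\kappa(G)<\infty$. Let $m\ge2n$, or let $m\ge n$ and $G$ be an open subgroup of some $\mathrm O(s,n-s)$. For each $R$ there is $c>0$ such that, for every noise and every $L\ge1$, every $(L,R)$-regular symmetrizer satisfies*
$$J(q)\ge c\,L^{-\kappa}.$$

A suitable noise attains this rate (proof in A.3):

**Theorem 2.** *Let $m\ge n$. There are a noise and constants $R_0,L_0,C$ with the following properties.*

1. *If $\kappa(G)=\infty$, there is an exact $(L_0,R_0)$-regular symmetrizer.*
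2. *If $\kappa=\kappa(G)<\infty$, then for every $L\ge L_0$ there is an $(L,R_0)$-regular symmetrizer with $\mathbb E_\epsilon\,\ell(q(\mathbf x,\epsilon))\le C L^{-\kappa}$ at every $\mathbf x\in\mathcal X$.*

**Discussion on Generality.** The two theorems identify the groups for which the objective can reach zero (proof in A.4):

**Corollary 3.** *Let $m\ge2n$. A symmetrizer that has $J(q)=0$ and is $(L,R)$-regular for some $L,R$ exists if and only if every non-compact simple ideal of $\mathfrak g$ is a complex Lie algebra or is isomorphic to one of*
$$\mathfrak{so}(1,2a+1),\qquad\mathfrak{sl}(2a+1,\mathbb R),\qquad\mathfrak{sl}(a,\mathbb H),\qquad\mathfrak e_{6(-26)}.$$

The lower bound uses the joint equivariance (2), which is how Kim et al. and Nguyen et al. build their symmetrizers. It does not apply if one asks only that the law of $\mathbf h$ at each single input be equivariant. That weaker condition is always met by $\mathrm{pr}(\mathbf x)^{1/2}k$, with $\mathrm{pr}$ as in A.1 and $k$ uniform on $K$, in the spirit of Kaba et al. (2023) and Cornish (2024). Theorem 1 therefore says that, to beat $L^{-\kappa}$ with regular maps, one must give up the design of an equivariant network driven by invariant noise.

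**Final Model.** Let $Y=G/K$, let $\mathrm{pr}:\mathcal X\to Y$ be a smooth equivariant map, and let $\Gamma\subset G_0$ be a torsion-free cocompact lattice. We construct a probability space $\Omega$ with a measure-preserving $\Gamma$-action, and maps $F_\xi:Y\to\mathbb R^{n\times n}$ for $\xi\in\Omega$, such that

$$F_{\gamma\xi}(\gamma y)=\gamma F_\xi(y)\qquad\text{for all }\gamma\in\Gamma.\tag{4}$$

The noise is $\mathcal E=(G\times\Omega)/\Gamma$, where $(g,\xi)\sim(g\gamma^{-1},\gamma\xi)$ and $G$ acts on the left. Its invariant law is sampled by drawing $g$ from Haar measure on a relatively compact fundamental domain, and $\xi$ independently. The symmetrizer is

$$q(\mathbf x,[g,\xi])=g\,F_\xi\big(g^{-1}\cdot\mathrm{pr}(\mathbf x)\big).\tag{5}$$

It is well defined by (4), and it satisfies (2).

## 3. Examples

Table 1 evaluates the exponent for common groups. The computations are in A.4.

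**Table 1.** Optimal loss for fixed $R\ge R_0$ and large $L$, with $m$ as in Theorem 1.

| Group | $\kappa$ | Optimal loss |
|---|---|---|
| Compact groups, $\mathrm{SL}(a,\mathbb C)$ | $\infty$ | $0$ |
| $\mathrm O(1,d)$, $d$ odd | $\infty$ | $0$ |
| $\mathrm O(1,d)$, $d$ even | $d$ | $\Theta(L^{-d})$ |
| $\mathrm O(2,d)$, $\mathrm{Sp}(2a,\mathbb R)$ | $2$ | $\Theta(L^{-2})$ |
| $\mathrm O(s,n-s)$ with $s,\,n-s\ge3$ | $4$ | $\Theta(L^{-4})$ |
| $\mathrm{SL}(n,\mathbb R)$, $n$ odd | $\infty$ | $0$ |
| $\mathrm{SL}(n,\mathbb R)$, $n$ even | $n$ | $\Theta(L^{-n})$ |

**Lorentz Group.** For $\mathrm O(1,3)$ the space $\Omega$ is unnecessary. The resulting noise is strictly stronger than the vector noise used in prior work (proof in A.5):

**Theorem 4.** *Let $G=\mathrm O(1,3)$ and $m\ge4$. There is a smooth exact symmetrizer whose noise is the compact six-dimensional manifold $G/\Gamma$. In contrast, for each $R$ there is $c>0$ such that every $(L,R)$-regular symmetrizer with $L\ge1$ satisfies:*

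1. *$J(q)\ge cL^{-1}$ if $G$ acts trivially on the noise;*
2. *$J(q)\ge cL^{-2}$ if $m\ge6$ and the noise is an invariant probability measure on a finite-dimensional continuous representation of $G$.*

The particle scattering experiment of Nguyen et al. uses a trivial noise action, although we do not claim that its dataset meets our density assumption. The exact symmetrizer also works for any number of particles whose total momentum is timelike, including collinear configurations. One takes $\mathrm{pr}(\mathbf x)$ to be the line spanned by the total momentum.

**Continuity Alone.** Dropping the Lipschitz bound separates groups that have the same exponent, such as $\mathrm O(1,2)$ and $\mathrm O(2,4)$ (proof in A.6):

**Theorem 5.** *Let $m\ge n$.*

1. *Every $\mathrm O(1,d)$ has an exact symmetrizer that is bounded on $\mathcal D\times\mathcal E$.*
2. *For $\mathrm O(2,d)$ with $d\ge3$, every symmetrizer, with any noise, has $J(q)>0$.*

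**Conclusion.** Under the assumptions of Section 2, the best rate for orbit distance minimization is determined by the compact dual of the group. These results concern existence: our constants are not explicit, and we do not show that training finds the optimal symmetrizers. We leave open the full classification when only continuity is required.

## Appendix A. Proofs and Supplementary Discussions

Constants $c,C$ may change between lines. They may depend on $G,\ell,\mu,R$, but not on $L$. In lower bounds they also do not depend on the noise or on $q$.

### A.1. Preliminaries

We use three classical facts.

**(F1)** The map $(Z,k)\mapsto\exp(Z)k$ is a diffeomorphism $\mathfrak p\times K\to G$. In particular, $G_0$ deformation retracts onto $K_0$. The contractible space $Y=\{gg^\top:g\in G\}\cong G/K$ is a complete totally geodesic submanifold of the nonpositively curved space of positive definite matrices (Mostow, 1955; Helgason, 1978). We let $\mathrm{pr}(\mathbf x)$ be the point of $Y$ nearest to $\mathbf x\mathbf x^\top$ in that space. This map is smooth and equivariant.

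**(F2)** $G_0$ has a torsion-free cocompact discrete subgroup $\Gamma$. For the semisimple part this is Borel (1963) together with Selberg's lemma. The non-compact part of the center is a vector group, in which we take a lattice.

**(F3)** On a compact connected Lie group, every real cohomology class has a closed bi-invariant representative (Chevalley and Eilenberg, 1948). The homotopy groups are finitely generated, and finite in even degrees. The rational Hurewicz map is injective (the Cartan–Serre theorem; see Milnor and Moore, 1965).

Both bounds use the exponent through the next lemma.

**Lemma 6.** *Let $j\ge1$ and $\Pi=\pi_j(K_0)=\pi_j(G_0)$.*

1. *If a smooth map $z:S^j\to K_0$ is null-homotopic in $U$, then $\int_z\alpha=0$ for every closed left-invariant $j$-form $\alpha$ on $G_0$.*
2. *If $j+1<\kappa(G)$, there is a closed left-invariant $j$-form $\alpha$ on $G_0$, with values in $\Pi\otimes\mathbb R$, such that $\int_z\alpha=[z]\otimes1$ for every Lipschitz map $z:S^j\to G_0$.*

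*Proof.* The Lie algebras of $G_0$ and $U$ have the same complexification. This identifies their complexes of complex-valued left-invariant forms, compatibly with restriction to $K_0$. Part 1 is then Stokes' theorem in $U$.

For part 2, the map $\Pi\otimes\mathbb R\to H_j(U;\mathbb R)$ is injective by (3) and (F3). Hence every homomorphism $\Pi\to\mathbb R$ is given by integrating a closed left-invariant form on $U$. Transfer this form to $G_0$ and take its real part. Doing so for each coordinate of $\Pi\otimes\mathbb R$ gives $\alpha$. ∎

We also fix two devices for the lower bounds.

*Random translates.* Choose $r_0>0$ so that the density assumption holds on the $2r_0$-neighborhood of $\mathcal S$. Let $N$ be the open $r_0$-neighborhood, which is $K$-invariant. Let $\mathbf A=\mathbf I+\mathbf B$, with $\mathbf B$ uniform in the ball of radius $r_0/2$ in $\mathbb R^{m\times m}$. For $\mathbf x\in\mathcal S$, the map $\mathbf B\mapsto\mathbf x\mathbf B$ is an orthogonal projection followed by an isometry. So $\mathbf x\mathbf A$ lies in $N$ and has a density bounded independently of $\mathbf x$. Writing $\lambda(\mathbf x)=\mathbb E_\epsilon\,\ell(q(\mathbf x,\epsilon))$, we get

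$$\mathbb E_{\mathbf A}\,\lambda(\mathbf x\mathbf A)\le C\int_N\lambda\le C'J(q)\qquad\text{for all }\mathbf x\in\mathcal S.\tag{6}$$

*A projection to $K$.* Let $P(\mathbf h)$ be the point of $K$ nearest to the orthogonal polar factor of $\mathbf h$. By (F1), $P$ is defined and smooth on an open neighborhood $W$ of $G$ with $KW=W$. It satisfies $P(k\mathbf h)=kP(\mathbf h)$ for $k\in K$.

### A.2. Proof of Theorem 1

Put $j=\kappa-1$. By (6), it suffices to prove $\int_N\lambda\ge cL^{-\kappa}$.

**Step 1: smoothing.** Replace $q$ by $\int q(\mathbf x\mathbf M,\epsilon)\psi(\mathbf M)\,\mathrm d\mathbf M$, where $\psi$ is a smooth probability density supported near $\mathbf I\in\mathrm{GL}(m)$. This preserves (2). The result is smooth in $\mathbf x$, because $\mathrm{GL}(m)$ acts transitively on $\mathcal X$. On $N$ it is $2L$-Lipschitz and bounded by $R$, and its derivatives are locally bounded uniformly in $\epsilon$. As the support of $\psi$ shrinks, it converges to $q$ uniformly on $N\times\mathcal E$. We may therefore assume that $q$ has these properties.

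**Step 2: a sphere of inputs.** By (3), after taking a multiple, there is a smooth $z:S^j\to K_0$ that has infinite order in $\pi_j(K_0)$ and is null-homotopic in $U$. Let $\mathbf x_0=[\mathbf I,\mathbf 0]$. We claim that there is a smooth homotopy

$$H:S^j\times[0,1]\to\mathcal S,\qquad H(p,0)=z(p)^{-1}\mathbf x_0,\qquad H(p,1)=\mathbf x_1,$$

with $\mathbf x_1$ constant. If $m\ge2n$, take

$$H(p,t)=\big[\cos(\pi t/2)\,z(p)^{-1},\ \sin(\pi t/2)\,\mathbf I,\ \mathbf 0\big].$$

If $G$ is open in $\mathrm O(s,n-s)$, conjugation by $\mathrm{diag}(\mathbf I_s,i\mathbf I_{n-s})$ fixes $K_0$ pointwise and carries $U$ to $\mathrm{SO}(n)$. Thus $z$ is null-homotopic in $\mathrm{SO}(n)$, which gives $H$ for every $m\ge n$.

**Step 3: a form that detects invalid outputs.** The map $p\mapsto z(p)^{-1}$ represents $-[z]$. By (F3), some closed bi-invariant $j$-form $\beta$ on $K_0$ has integral $1$ over it. Extend $\beta$ to a right-invariant form on $K$.

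The set $G\cap\{\|\mathbf h\|\le R\}$ is compact. Choose a smooth, left $K$-invariant function $\chi:\mathbb R^{n\times n}\to[0,1]$ that equals $1$ near this set and has compact support in $W$. Put $\eta=\chi\,P^*\beta$, so that $\mathrm d\eta=\mathrm d\chi\wedge P^*\beta$. Since $\ell$ is continuous and positive off $G$, compactness gives

$$1-\chi(\mathbf h)\le C\ell(\mathbf h),\qquad|\mathrm d\eta(\mathbf h)|\le C\ell(\mathbf h)\qquad\text{for }\|\mathbf h\|\le R.\tag{7}$$

**Step 4: averaging over the noise.** On $G_0\times N$ define

$$u_\epsilon(g,\mathbf x)=q(\mathbf x,g^{-1}\epsilon)=g^{-1}q(g\mathbf x,\epsilon),\qquad\Psi=\mathbb E_\epsilon[u_\epsilon^*\eta].$$

Give $G_0$ a left-invariant metric. The first expression for $u_\epsilon$ shows that $\|u_\epsilon\|\le R$ and that

$$u_\epsilon(g'g,\mathbf x)=u_{g'^{-1}\epsilon}(g,\mathbf x).\tag{8}$$

The second shows that $u_\epsilon$ is smooth near $g=\mathbf I$, with derivative at most $CL$ at $g=\mathbf I$. By (8), both properties hold at every $g$.

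Equation (8) and invariance of the noise imply that $\Psi$ is invariant under left translations of $G_0$. Moreover $\mathrm d\Psi=\mathbb E_\epsilon[u_\epsilon^*\mathrm d\eta]$, and $\mathrm d\eta$ has degree $\kappa$. By (7),

$$|\mathrm d\Psi(g,\mathbf x)|\le CL^\kappa\lambda(\mathbf x).\tag{9}$$

The left-invariant $j$-forms on $G_0$ form a finite-dimensional space. By Lemma 6(1), the functional $\alpha\mapsto\int_z\alpha$ on this space vanishes on the kernel of $\mathrm d$. Therefore $|\int_z\alpha|\le C|\mathrm d\alpha|$. Apply this to the restriction $\Psi_{\mathbf x}$ of $\Psi$ to $G_0\times\{\mathbf x\}$:

$$\Big|\int_z\Psi_{\mathbf x}\Big|\le CL^\kappa\lambda(\mathbf x).\tag{10}$$

**Step 5: Stokes' theorem.** Consider the cylinder $(p,t)\mapsto(z(p),H(p,t)\mathbf A)$ in $G_0\times N$. Its derivative is bounded independently of $\mathbf A$.

At $t=0$, the map $u_\epsilon$ takes the value $z(p)^{-1}\mathbf h$, where $\mathbf h=q(\mathbf x_0\mathbf A,\epsilon)$. Equivariance of $P$, invariance of $\chi$ and right invariance of $\beta$ show that $u_\epsilon^*\eta$ has integral $\chi(\mathbf h)$ over this end. By (7), the integral of $\Psi$ there is at least $1-C\lambda(\mathbf x_0\mathbf A)$.

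At $t=1$, the integral is bounded by (10) with $\mathbf x=\mathbf x_1\mathbf A$. Stokes' theorem and (9) now give

$$1\le C\lambda(\mathbf x_0\mathbf A)+CL^\kappa\lambda(\mathbf x_1\mathbf A)+CL^\kappa\int_{S^j\times[0,1]}\lambda(H(p,t)\mathbf A)\,\mathrm dp\,\mathrm dt.$$

Averaging over $\mathbf A$ and using (6) yields $1\le CL^\kappa\int_N\lambda$. ∎

### A.3. Proof of Theorem 2

Take $\Gamma$ from (F2). Then $M=\Gamma\backslash Y$ is a closed manifold, of dimension $D$ say. Triangulate $M$ smoothly, order its vertices, and lift the triangulation to $Y$. The group $\Gamma$ permutes the simplices freely, with finitely many orbits, and respects their parametrizations. Write $Y^{(j)}$ for the $j$-skeleton and $\delta$ for the simplicial coboundary.

Below, $\Omega$ is a standard probability space with a measure-preserving $\Gamma$-action. An *extension* of $\Omega$ is another such space with an equivariant measure-preserving map to $\Omega$. All families indexed by $\xi\in\Omega$ are measurable, and we pull them back to extensions without comment. A family of cochains is *equivariant* if $b_{\gamma\xi}(\gamma\tau)=b_\xi(\tau)$. It is *finite* if it takes finitely many values on each simplex. A finite equivariant family takes finitely many values altogether.

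**Definition 7.** A *$j$-field* is a family of continuous maps $F_\xi:Y^{(j)}\to G_0$ satisfying (4), whose restrictions to any one simplex range over a finite set of Lipschitz maps.

The following lemma is the only place where we enlarge $\Omega$.

**Lemma 8.** *Let $B$ be a finite abelian group and $i\ge1$. For every equivariant family $b$ of $B$-valued $i$-cocycles on $Y$, some extension of $\Omega$ carries an equivariant family $a$ with $\delta a=b$.*

*Proof.* The $(i-1)$-cochains with values in $B$ form a compact metrizable group. Since $Y$ is contractible, $\{a:\delta a=b_\xi\}$ is nonempty. It is thus a coset of the closed subgroup of cocycles, and carries a translate of Haar probability measure. This measure depends measurably on $\xi$, as one sees by using a Borel section of $\delta$.

Draw $\xi$, and then draw $a$ from this measure. Each $\gamma\in\Gamma$ acts on cochains by a continuous automorphism that maps the coset of $\xi$ to the coset of $\gamma\xi$. The joint law of $(\xi,a)$ is therefore invariant, and it defines the extension. ∎

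**Lemma 9.** *If a $j$-field exists and $j+1<\kappa(G)$, then a $(j+1)$-field exists.*

*Proof.* We first alter $F$ so that it is null-homotopic on the boundary of each $(j+1)$-simplex. For $j=0$ this already holds, because $G_0$ is connected. Assume $j\ge1$.

*The obstruction.* For a $(j+1)$-simplex $\sigma$, let $o_\xi(\sigma)\in\Pi=\pi_j(G_0)$ be the class of $F_\xi|_{\partial\sigma}$. Because $G_0$ is a connected group, this class needs no base point and is unchanged by left translation. So $o$ is a finite equivariant family. It is the usual obstruction cochain, and hence a cocycle (Steenrod, 1951, §32). Decompose $\Pi=\mathbb Z^e\oplus B$ with $B$ finite, and write $o=(o',o'')$ accordingly.

*A real primitive.* Take $\alpha$ from Lemma 6(2), and set $b_\xi(\tau)=\int_\tau F_\xi^*\alpha\in\mathbb R^e$ on $j$-simplices. This family is finite. It is equivariant because $\alpha$ is left-invariant, and it satisfies $\delta b=o'$.

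*An integral primitive.* Consider the $\mathbb Q$-span of $1$ and the finitely many coordinates of values of $b$. Choose a $\mathbb Q$-linear map from this span to $\mathbb Q$ that fixes $1$. Apply it to $b$ and clear denominators. We obtain an integer $\nu\ge1$ and a finite equivariant family $u$ of $\mathbb Z^e$-valued cochains with $\delta u=\nu o'$.

Modulo $\nu$, each $u_\xi$ is a $j$-cocycle. By Lemma 8, after an extension there is an equivariant family $v$ with $\delta v\equiv u\pmod\nu$. Lift the values of $v$ to $\{0,\dots,\nu-1\}^e$. Then

$$a'=(u-\delta v)/\nu$$

is integral, finite and equivariant, and $\delta a'=o'$. A second use of Lemma 8 gives $\delta a''=o''$. Thus $a=(a',a'')$ is a finite equivariant family with $\delta a=o$.

*Correction.* For each $\zeta\in\Pi$, fix a Lipschitz map $\varphi_\zeta:(\Delta^j,\partial\Delta^j)\to(K_0,\mathbf I)$ representing $\zeta$. On each $j$-simplex $\tau$, replace $F_\xi$ by the pointwise product $F_\xi\,\varphi_{-a_\xi(\tau)}$. This is again a $j$-field. Pointwise multiplication adds homotopy classes, so its obstruction is $o-\delta a=0$.

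*Extension.* Now let $j\ge0$. On one representative of each orbit of $(j+1)$-simplices, only finitely many boundary maps occur, and all are null-homotopic. Choose a Lipschitz extension of each, and define the remaining extensions by (4). ∎

**Proof of the theorem.** A $0$-field exists with $\Omega$ a point: choose its values on representatives of the vertex orbits.

Suppose $\kappa>D$, which includes $\kappa=\infty$. Lemma 9 gives a $D$-field, and (5) is exact. For $\mathbf x\in\mathcal D$ and $g$ in the fundamental domain, $g^{-1}\cdot\mathrm{pr}(\mathbf x)$ lies in a fixed ball of $Y$. This ball meets finitely many simplices, on which the $F_\xi$ range over finitely many Lipschitz maps. Hence $q$ is $(L_0,R_0)$-regular for some $L_0,R_0$.

Suppose $\kappa\le D$. Lemma 9 gives a $(\kappa-1)$-field $F$, which we extend using the standard retraction away from the dual skeleton. In a top simplex of the barycentric subdivision, write $y=\sum_{i=0}^Dt_iy_i$, where $y_i$ is the barycenter of an $i$-simplex. Put

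$$w(y)=\sum_{i<\kappa}t_i,\qquad r(y)=\frac1{w(y)}\sum_{i<\kappa}t_iy_i\in Y^{(\kappa-1)}\quad\text{if }w(y)>0.$$

These definitions agree on common faces. The function $w$ is $\Gamma$-invariant and Lipschitz. The map $r$ is equivariant, with derivative at most $C/w$. For $T\ge1$ define

$$\widehat F_\xi(y)=\min\{1,Tw(y)\}\,F_\xi(r(y)),$$

with value $\mathbf 0$ where $w=0$. This family is continuous in $y$ and satisfies (4). On the fixed ball it is bounded independently of $T$ and $\xi$, and its derivative is at most

$$CT+C\min\{1,Tw\}/w\le C'T.$$

Using $\widehat F$ in (5) therefore gives a $(CT,R_0)$-regular symmetrizer.

Where $w\ge1/T$, the output lies in $G$. Elsewhere it equals $tg'$ with $t\in[0,1]$ and $g'\in G$, so its loss is $\ell(t\mathbf I)\le C$. For each fixed $\mathbf x$, the image of $g^{-1}\cdot\mathrm{pr}(\mathbf x)$ in $M$ is distributed according to normalized volume. The condition $w<1/T$ forces $\kappa$ independent barycentric coordinates to be smaller than $1/T$, so it has probability at most $CT^{-\kappa}$. Taking $T$ proportional to $L$ completes the proof. ∎

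### A.4. Proof of Corollary 3 and Table 1

By (F3), $K_0$ and $U$ have no rational homotopy in even degrees. For odd $j$, the homotopy sequence of $K_0\to U\to U/K_0$ therefore identifies the kernel in (3) with $\pi_{j+1}(U/K_0)\otimes\mathbb Q$. This gives the second description of $\kappa$.

The universal cover of $U/K_0$ is the product of a Euclidean space and the compact duals of the non-compact simple ideals of $\mathfrak g$. Hence $\kappa$ is the minimum over these ideals. By Theorems 1 and 2, it remains to decide when $\kappa=\infty$ for simple $\mathfrak g$. We use the real cohomology of compact symmetric spaces (Borel, 1953; Takeuchi, 1962).

If $K_0$ and $U$ have equal rank, the dual has nontrivial cohomology concentrated in even degrees. The rational Hurewicz theorem gives $\kappa<\infty$. By Cartan's classification (Helgason, 1978), the following cases include all algebras of unequal rank.

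- **Complex algebras.** The dual is a compact group, so $\kappa=\infty$.
- **$\mathfrak{so}(1,d)$.** The dual is $S^d$, so $\kappa=\infty$ for odd $d$ and $\kappa=d$ for even $d$.
- **$\mathfrak{sl}(2a+1,\mathbb R)$, $\mathfrak{sl}(a,\mathbb H)$, $\mathfrak e_{6(-26)}$.** The duals are $\mathrm{SU}(2a+1)/\mathrm{SO}(2a+1)$, $\mathrm{SU}(2a)/\mathrm{Sp}(a)$ and $E_6/F_4$. Their cohomology rings are exterior algebras on odd generators. They are rationally products of odd spheres, so $\kappa=\infty$.
- **$\mathfrak{sl}(2a,\mathbb R)$.** The map $\pi_j\mathrm{SO}(2a)\to\pi_j\mathrm{SO}(2a+1)$ is bijective for $j<2a-1$ and has infinite kernel for $j=2a-1$. In these degrees $\pi_j\mathrm{SU}(2a)\cong\pi_j\mathrm{SU}(2a+1)$. Comparison with $\mathfrak{sl}(2a+1,\mathbb R)$ gives $\kappa=2a$.
- **$\mathfrak{so}(s,n-s)$ with $s,\,n-s\ge3$.** The group $\pi_1(K_0)$ is finite. The rank of $\pi_3(K_0)$ is at least two, while that of $\pi_3\mathrm{SO}(n)$ is one. So $\kappa=4$.
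- **$\mathfrak e_{6(6)}$.** Here $\mathfrak k=\mathfrak{sp}(4)$, so $\pi_7(K_0)$ is infinite, while $\pi_7(E_6)$ is finite. So $\kappa<\infty$.

This proves the corollary. For the remaining entries of Table 1, a compact group has $K_0=U$. The groups $\mathrm O(2,d)$ with $d\ge1$ and $\mathrm{Sp}(2a,\mathbb R)$ have $\pi_1(K_0)$ infinite and $\pi_1(U)$ finite. ∎

### A.5. Proof of Theorem 4

**Construction.** Here $Y$ is hyperbolic 3-space, viewed as the space of timelike lines, and $M=\Gamma\backslash Y$ is a closed orientable 3-manifold. Every such manifold is parallelizable (Stiefel, 1935). Choose a smooth, positively oriented orthonormal framing of $M$ and lift it to $Y$. Let the columns of $F(y)$ be the future-pointing unit vector on $y$, followed by the three frame vectors at $y$. Then $F(y)\in G_0$ and $F(\gamma y)=\gamma F(y)$. Formula (5), with $\Omega$ a point, is a smooth exact symmetrizer.

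**Lower bounds.** We reduce to deterministic maps and quantify a homotopy obstruction of the kind used by Dym et al. (2024).

In case 1, each $q(\cdot,\epsilon)$ is $G$-equivariant. Put $i=1$, and let $k:S^0\to K$ take the values $\pm\mathbf I$. These lie in different components of $K$, but are joined by a path in $\mathrm{SO}(4)$.

In case 2, a nilpotent $Z\in\mathfrak g$ acts nilpotently on the noise representation, so $t\mapsto\exp(tZ)\epsilon$ is polynomial. By Poincaré recurrence, it is constant for almost every $\epsilon$. Finitely many nilpotent elements generate $\mathfrak g$. Hence almost every $\epsilon$ is fixed by $G_0$, and then $q(\cdot,\epsilon)$ is $G_0$-equivariant. Put $i=2$, and let $k:S^1\to K_0=\mathrm{SO}(3)$ be one full rotation. Note that $\mathcal S$ is simply connected, since $m\ge6$.

In both cases $k$ is not null-homotopic in $K$, while $p\mapsto k(p)\mathbf x_0$ extends to a Lipschitz map $H$ from the closed $i$-ball to $\mathcal S$. Here $\mathbf x_0=[\mathbf I,\mathbf 0]$. Choose $c_0>0$ such that $\|\mathbf h\|\le R$ and $\ell(\mathbf h)<c_0$ imply $\mathbf h\in W$.

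If $\ell(q(H(p)\mathbf A,\epsilon))<c_0$ for all $p$, then composing with $P$ extends the map $p\mapsto k(p)P(q(\mathbf x_0\mathbf A,\epsilon))$ over the ball. This is impossible, so the loss is at least $c_0$ at some point. The Lipschitz bound and uniform continuity of $\ell$ keep it above $c_0/2$ within distance $c/L$ of that point. Its integral over the ball is thus at least $cL^{-i}$. Average over $\epsilon$ and $\mathbf A$, and apply (6). ∎

### A.6. Proof of Theorem 5

**Part 1.** For odd $d$, apply Theorem 2. For even $d$ we have $\kappa=d=\dim Y$, so Lemma 9 gives a $(d-1)$-field $F$. Let $o$ be its obstruction on $d$-simplices, which we orient by an orientation of $Y$. We push $o$ to infinity along a forest, an idea used by Conley et al. (2021) to remove top-dimensional cells.

Join two $d$-simplices when they share a facet. This graph is quasi-transitive. It is transient, since it has bounded degree and is roughly isometric to hyperbolic $d$-space. In such a graph, the wired uniform spanning forest has an automorphism-invariant law, and almost surely all its trees are infinite and one-ended (Lyons et al., 2008, Theorems 7.1 and 7.4). Extend $\Omega$ by an independent copy of this forest.

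Each $d$-simplex $\sigma$ has one facet $\tau(\sigma)$ leading toward the end of its tree. Removing this edge leaves $\sigma$ in a finite component $V(\sigma)$. Orient $\tau(\sigma)$ as part of $\partial\sigma$, and put

$$a(\tau(\sigma))=\sum_{\sigma'\in V(\sigma)}o(\sigma').$$

Set $a=0$ on facets outside the forest. In $\delta a(\sigma)$, the contributions of the children of $\sigma$ cancel all terms except $o(\sigma)$. Thus $a$ is equivariant and $\delta a=o$.

Apply the correction and extension steps of Lemma 9. There are now countably many boundary maps on each simplex, so the choices remain measurable. The correction multiplies on the right by elements of $K_0$, and so leaves the $\mathfrak p$-coordinate in (F1) unchanged. We extend that coordinate by coning, and the $K_0$-coordinate by a null-homotopy. The resulting continuous maps $F_\xi:Y\to G_0$ are bounded on compact sets, uniformly in $\xi$. Formula (5) gives the required symmetrizer.

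**Part 2.** The universal cover $\widetilde G$ of $G_0$ has Kazhdan's property (T), because $\mathfrak{so}(2,d)$ is simple of real rank two for $d\ge3$ (Bekka et al., 2008, §3.5). That is, there are a compact set $Q\subset\widetilde G$ and $c_1>0$ with the following property. Any unitary representation with a unit vector moved by less than $c_1$ under $Q$ has a nonzero fixed vector. We contradict this by the cocycle twisting argument of Schmidt and Zimmer (see Zimmer, 1984, §9.1).

Suppose $J(q)=0$. By continuity, almost every $q(\cdot,\epsilon)$ maps $N$ into $G$. Countably many translates of $N$ cover $GN$. Restricting to an invariant set of full measure, we may assume that every $q(\cdot,\epsilon)$ maps $GN$ into $G$.

The first column of any $\mathbf h\in G$ satisfies $h_{11}^2+h_{21}^2\ge1$. Define

$$\theta(\mathbf h)=\frac{h_{11}+ih_{21}}{|h_{11}+ih_{21}|},\qquad\vartheta(\epsilon)=\theta(q(\mathbf x_0,\epsilon)),\qquad\mathbf x_0=[\mathbf I,\mathbf 0].$$

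By (2), $\vartheta(g^{-1}\epsilon)=\theta(g^{-1}q(g\mathbf x_0,\epsilon))$ is continuous in $g$. So there is a unique continuous function $b(\cdot,\epsilon):\widetilde G\to\mathbb R$ that vanishes at the identity and satisfies

$$e^{ib(g,\epsilon)}=\vartheta(g^{-1}\epsilon)/\vartheta(\epsilon).$$

It is measurable in $\epsilon$, being a limit of sums of principal arguments along a path. Uniqueness of lifts gives $b(gg',\epsilon)=b(g,\epsilon)+b(g',g^{-1}\epsilon)$. For each real $t$, the formula

$$(\rho_t(g)v)(\epsilon)=e^{itb(g,\epsilon)}v(g^{-1}\epsilon)$$

therefore defines a measurable, hence continuous, unitary representation on the separable space $L^2(\mathcal E)$.

For each $\epsilon$, $\sup_{g\in Q}|b(g,\epsilon)|$ is finite. Dominated convergence gives $\sup_{g\in Q}\|\rho_t(g)1-1\|\to0$ as $t\to0$. By property (T), $\rho_t$ has a nonzero fixed vector for all small $t$.

Let $k(s)$, $0\le s\le4\pi$, be rotation by $s$ in the first two coordinates. Let $\zeta\in\widetilde G$ be the endpoint of its lift, which acts trivially on $\mathcal E$. This double rotation is contractible in $\mathrm{SO}(n)$, so the loop $k(s)\mathbf x_0$ is contractible in $\mathcal S$. Hence $s\mapsto\theta(q(k(s)\mathbf x_0,\epsilon))$ has winding number zero. Since

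$$\vartheta(k(s)^{-1}\epsilon)=e^{-is}\,\theta(q(k(s)\mathbf x_0,\epsilon)),$$

we obtain $b(\zeta,\epsilon)=-4\pi$ for every $\epsilon$. Thus $\rho_t(\zeta)$ is multiplication by $e^{-4\pi it}$, which fixes no nonzero vector for $0<t<1/2$. This contradiction proves $J(q)>0$. ∎
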